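# Forest Sparsity under Fourier Sampling: The Exact Order of the Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree and forest sparsity reduce the number of dense random measurements to $O(k)$ per channel, where $k$ is the wavelet sparsity of an image with $N$ pixels. Their main application is magnetic resonance imaging (MRI), which measures Fourier coefficients instead. We determine the optimal number of Fourier samples for compressible data, up to constant factors, over all random masks and all decoders. For one channel it is $\Theta(k\log^2(N/k))$, with or without the tree structure. For several channels it is $\Theta(k\log(N/k)+k\log^2(N/k)/\Gamma)$ per channel under both joint and forest sparsity, where $\Gamma$ is the number of channels over which each coefficient is spread. This gain disappears if the channels share a mask. Adaptive sampling of one channel needs $\Theta(k\log(N/k))$ samples, again regardless of the tree. The single-channel lower bound extends to the restricted isometry property, and we obtain the exact rates for images of bounded total variation. The upper bounds are attained by fast thresholding algorithms.

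## I. Introduction

Compressive sensing MRI recovers an image from a subset of its Fourier coefficients, using its compressibility in a wavelet basis [2]. The scan time grows with the number of samples. It is therefore important to know how small this number can be, and which priors lower it.

### A. Standard Sparsity and Fourier Sampling

A dense random matrix needs $O(k\log(N/k))$ rows for $k$-sparse data. The known Fourier bounds are larger. Variable density sampling recovers a fixed wavelet-sparse signal from $O(k\log^2N)$ samples [3], [4]. For Haar wavelets it gives the restricted isometry property (RIP) with $O(k\log^3k\log^2N)$ samples [5]. Finer bounds exist when the sparsity of every scale is known [6], and the role of the logarithms is studied in [7]. The general lower bound is only $\Omega(k\log(N/k))$ [8].

### B. Joint Sparsity and Fourier Sampling

Channels with a common support can share the cost of locating it [9], [10]. For wavelet-sparse images and Fourier samples, the optimal size of this gain was not known.

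### C. Tree Sparsity and Fourier Sampling

If the support is a rooted subtree of the wavelet tree, $O(k)$ dense random measurements suffice [11]. This bound has motivated tree-based MRI methods [12], although it was never proved for Fourier samples.

### D. Forest Sparsity

Chen, Li and Huang [1] combined the two priors into *forest sparsity*. They compared the four models for sub-Gaussian matrices and then applied the new one to multi-contrast and parallel MRI.

We carry out this comparison for Fourier samples, with matching upper and lower bounds. The second logarithm is necessary. The tree structure saves at most a constant factor, so tree-compressible data needs $\log^2(N/k)$ times more Fourier samples than dense measurements. The common support saves up to one logarithm, provided the channels use different masks.

### E. Paper Organization

Section II gives the definitions and related work. Section III states the bounds, Section IV the algorithms, and Section V the applications. Section VI concludes. The proofs are in the appendices.

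## II. Background and Related Work

An image is a vector $x\in\mathbb C^N$ indexed by $\mathbb Z_n^d$, where $n=2^J$ and $N=n^d$. Its unitary discrete Fourier transform is $\hat x$. The norm $\|\cdot\|$ is Euclidean.

Fix a finite orthonormal wavelet filter pair with $r\ge1$ vanishing moments, such as Haar or any Daubechies pair. Its transfer functions $H_0,H_1$ have period 1 and satisfy
$$|H_e(f)|^2+|H_e(f+\tfrac12)|^2=|H_0(f)|^2+|H_1(f)|^2=2,\qquad |H_1(f)|\le C|f|^r .$$

The periodic tensor-product wavelet basis $\{\psi_v\}$ is divided into *subbands* $\beta=(j,e)$, with level $0\le j<J$ and orientation $e\in\{0,1\}^d\setminus\{0\}$. The constant vector forms one more subband, $(0,0)$. Subband $\beta$ consists of $N_\beta=2^{jd}$ translates of one vector. They share the power spectrum
$$p_\beta(\omega)=|\hat\psi_v(\omega)|^2=\prod_{c=1}^d\Big[2^{-j}\,\frac{|H_{e_c}(\omega_c/2^{j+1})|^2}{2}\prod_{i=j+1}^{J-1}\frac{|H_0(\omega_c/2^{i+1})|^2}{2}\Big].\tag{1}$$

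Place pixel $u$ at the point $u/n$ of the unit torus. A wavelet of level $j$ is attached to a dyadic cube of side $2^{-j}$, and is supported within distance $C_w2^{-j}$ of that cube. Its parent has the same orientation and is attached to the parent cube. The constant vector is the root.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, the filters and the exponent $\alpha$ below.

For data $X=[x_1;\dots;x_T]$, put $\theta_{t,v}=\langle x_t,\psi_v\rangle$. We call $\theta_v\in\mathbb C^T$ a *row*.

**Definition 1 (compressible data).** Let $\sigma_s(X)=\min_{|S|\le s}\|\theta_{S^c}\|$. Let $\sigma^{\rm tree}_s(X)$ be the same minimum over rooted subtrees, including the empty one. Given $\alpha>0$, the data is *joint-compressible* if $\sigma_s(X)\le(s+1)^{-\alpha}$ for all integers $s\ge0$. It is *forest-compressible* if $\sigma_s^{\rm tree}(X)$ obeys this bound. For $T=1$ we say *compressible* and *tree-compressible*, as in [11].

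**Definition 2 (balance).** For an integer $1\le\Gamma\le T$, the data is *$\Gamma$-balanced* if $|\theta_{t,v}|^2\le\|\theta_v\|^2/\Gamma$ for all $t,v$.

All data is 1-balanced. The parameter $\Gamma$ is a row-wise version of the energy ratio $\Gamma_\infty$ of [1].

**Definition 3 (sample complexity).** A *scheme* draws masks $\Omega_1,\dots,\Omega_T$ from any joint distribution that does not depend on $X$. It reads $\hat x_t(\omega)$ for $\omega\in\Omega_t$ and outputs $\tilde X$ by any rule. For a class of data, $m(k)$ is the least bound on $\sum_t|\Omega_t|$ for which some scheme achieves
$$\Pr\big(\|\tilde X-X\|\le k^{-\alpha}\big)\ge 2/3\quad\text{for every }X\text{ in the class}.$$
We write $m_{\rm com}(k)$ if all masks must be equal. We write $m_{\rm ad}(k)$ if each frequency may depend on the values already read.

**Definition 4 (tree RIP).** A matrix $\Phi$ has the *tree RIP of order $s$* with constant $\delta<1$ if $(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2$ whenever $\sigma_s^{\rm tree}(x)=0$.

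The RIP for the other models is defined in the same way. We quote the following result only for comparison.

**Theorem 1 ([1], [11]).** *A dense sub-Gaussian matrix has, with high probability, the RIP for $T$-channel data of sparsity $k$ when its number of rows is a sufficiently large multiple of $Tk+w\log(N/k)$. Here $w=Tk$, $k$, $T$ and $1$ for standard, joint, tree and forest sparsity, respectively.*

Our lower bound builds on two earlier ideas. Cevher, Kapralov, Scarlett and Zandieh [13] used narrow-band signals to show that block sparsity does not help non-adaptive sparse Fourier transforms. Do Ba, Indyk, Price and Woodruff [8] used superpositions with geometrically decreasing weights. We combine these ideas on about $k\log(N/k)$ disjoint frequency boxes, and show that all the resulting signals are tree-compressible. A related logarithmic gap between deterministic Fourier sampling and general linear measurements was found by Siegel [14] for certain Besov balls.

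Our upper bounds use coherence-based densities [4], [5], fresh samples in rounds of geometric size [15], and the method of mixtures for self-normalized sums [16].

## III. Forest Sparsity under Fourier Sampling

In this section we assume
$$0<\alpha<r/d,\qquad C\log N\le k\le N/C,$$
and we put $L=\log(N/k)$. The rate $r/d$ is the usual saturation order of the wavelet. The lower bound on $k$ lets a subtree reach the finest scale.

**Theorem 2.** *For $\Gamma$-balanced joint-compressible data, and also for $\Gamma$-balanced forest-compressible data,*
$$m(k)\asymp Tk\Big(L+\frac{L^2}{\Gamma}\Big),\qquad m_{\rm com}(k)\asymp TkL^2 .$$
*In particular, $m(k)\asymp kL^2$ for both compressible and tree-compressible images.*

Table I compares the two kinds of measurement. With dense matrices, the bound for forest sparsity has the order of the bound for tree sparsity. With Fourier samples, it has the order of the bound for joint sparsity.

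**Table I. Measurements per channel**

| Model | Dense sub-Gaussian | Fourier |
|---|---|---|
| Standard | $O(kL)$ | $\Theta(kL^2)$ |
| Joint | $O(k+kL/T)$ | $\Theta(kL+kL^2/\Gamma)$ |
| Tree | $O(k)$ | $\Theta(kL^2)$ |
| Forest | $O(k)$ | $\Theta(kL+kL^2/\Gamma)$ |

The reason for the lower bound is as follows. Each of about $L$ octaves splits into about $k$ frequency boxes. A wave packet with spectrum in one box occupies about $k$ neighboring wavelet coefficients, and a single path joins them to the root. The packet is thus tree-compressible, yet invisible to all samples outside its box. Locating it takes about $L$ samples in a typical box, and the channels can share these. Each channel also needs a sample of its own to find its amplitude.

A mask fixed in advance must pay for this search in every box. Adaptivity removes exactly one logarithm.

**Theorem 3.** *Let $T=1$. For both compressible and tree-compressible images, $m_{\rm ad}(k)\asymp kL$.*

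The lower bound of Theorem 2 also applies to the usual recovery guarantees.

**Theorem 4.** *Let $T=1$. Each of the following requires $\Omega(kL^2)$ non-adaptive samples. The constants may also depend on $C_0$ and $\delta$.*

1. *A scheme that achieves $\|\tilde x-x\|\le C_0\,\sigma_k^{\rm tree}(x)$ with probability $2/3$ for each $x$.*
2. *If $r>d/2$, a scheme that achieves $\|\tilde x-x\|\le C_0k^{-1/2}\min_S\|\theta_{S^c}\|_1$ with probability $2/3$ for each $x$. The minimum is over rooted subtrees with at most $k$ nodes.*
3. *If $r>d/2$, a map $\Phi x=W(\hat x|_\Omega)$ with the tree RIP of order $2k$ and constant $\delta$, where $W$ is any matrix.*

The same bounds hold for standard sparsity, whose guarantees are stronger. By part 3, a block-diagonal Fourier matrix with the forest RIP of order $2k$ needs $\Omega(TkL^2)$ rows, since each block must have the tree RIP.

## IV. Algorithm

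For an integer $1\le s\le N$, put $L_s=\log(eN/s)$ and define
$$\mu_\beta=\begin{cases}(N_\beta/s)^{1/2},&N_\beta\le s,\\ 1+\Gamma^{-1}\log(N_\beta/s),&N_\beta>s,\end{cases}\qquad \Lambda_s=\sum_\beta\mu_\beta,\qquad q=\frac1{\Lambda_s}\sum_\beta\mu_\beta p_\beta .\tag{2}$$
Then $q$ is a probability distribution on frequencies, and $\Lambda_s\lesssim L_s+L_s^2/\Gamma$. We write $\mu_v=\mu_\beta$ for $v\in\beta$.

Let $Z=X-\tilde X$ be the current residual. A *batch* draws $M$ frequencies $\omega_{t,l}$ from $q$ for each channel, all independently. It returns the *proxies*
$$u_{t,v}=\frac1M\sum_{l=1}^M\frac{\hat z_t(\omega_{t,l})\,\overline{\hat\psi_v(\omega_{t,l})}}{q(\omega_{t,l})}.\tag{3}$$
These are unbiased estimates of $\langle z_t,\psi_v\rangle$. The *score* of $v$ is the norm of the row $u_v$ after its $\lfloor\Gamma/4\rfloor$ entries of largest modulus are deleted.

**Algorithm 1.** Let $2^I$ be the least power of two that is at least $4^{1/\alpha}k$. Start with $F=\emptyset$ and $\tilde X=0$. For $i=0,\dots,I$:

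1. Set $s=2^i$, $\lambda=s^{-\alpha-1/2}$, $\varepsilon=1/(20(I-i+1)^2)$, $B=\lceil C/\varepsilon^2\rceil$ and $M=\lceil Bs\Lambda_s\rceil$.
2. *Selection.* Take a batch. Add to $F$ every $v\notin F$ whose score exceeds $\lambda$.
3. *Estimation.* Take a new batch. For every $v\in F$, add its proxy row to row $v$ of $\tilde X$.

All frequencies can be drawn in advance. Each of the $O(\log k)$ rounds uses $O(T)$ fast Fourier and wavelet transforms. The tree is never used. For a common mask, set $\Gamma=1$ and use the same frequencies in all channels.

For adaptive sampling with $T=1$, give each subband its own density:
$$q_\beta=\frac{1}{\kappa_\beta}\sqrt{p_\beta}\sum_{\beta'}\sqrt{p_{\beta'}},\qquad \kappa_\beta=\sum_{\beta'}\sum_\omega\sqrt{p_\beta(\omega)p_{\beta'}(\omega)} .$$

**Algorithm 2.** Run Algorithm 1 with $\Gamma=\infty$ in (2), and replace the selection step by the following. Add to $F$ all subbands with $N_\beta\le s$. For each other subband $\beta$, and for $h=0,1,\dots$:

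1. Take three batches of size $2^hBs$ from $q_\beta$, using $q_\beta$ in (3).
2. List the $v\in\beta\setminus F$ for which at least two of the three proxies exceed $\lambda$ in modulus.
3. If the list has at most $3\cdot2^hs/L_s$ elements, add it to $F$ and move to the next subband.

## V. Applications

### A. Multi-contrast MRI

Each contrast can have its own mask. By Theorem 2, joint recovery then saves a factor of order $\min(\Gamma,L)$ over separate recovery. Independent masks attain this factor, and coordinating them cannot improve its order.

### B. Parallel MRI

All coils see the same mask. The bound on $m_{\rm com}$ shows that joint or forest sparsity alone gives no gain in order in the worst case. This does not restrict methods that exploit the coil sensitivities.

### C. Images of Bounded Total Variation

Let $d=2$, and let $\|x\|_{TV}$ be the sum of the moduli of the differences between adjacent pixels. This prior is combined with wavelets in [1], [2].

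**Theorem 5.** *Let $C\le k\le N/C$. For the class $\{\|x\|_{TV}\le1\}$ and target error $k^{-1/2}$,*
$$m(k)\asymp k\log^2(N/k),\qquad m_{\rm ad}(k)\asymp k\log(N/k).$$

### D. Sampling Density

Inequality (6) below holds for each frequency box separately. For one channel, it says that the sampling density, averaged over a box at frequency $\omega$, must be at least of order $k|\omega|^{-d}\log(|\omega|^d/k)$. Thus the required density exceeds the familiar power law by a factor that grows with the frequency.

## VI. Conclusion

We have found the order of the Fourier sample complexity for standard, joint, tree and forest sparsity, and for total variation. The results are worst-case bounds up to constants, so they are consistent with the improvements observed on particular images in [1].

Our upper bounds hold for each fixed signal with probability $2/3$. We do not determine the exact order for masks that work for all signals at once, for off-grid frequencies, or for adaptive sampling of several channels.

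## Appendix A: Wave Packets

**Lemma 1.** *There is a constant $b_0$ with the following property. Let $\ell\ge2$ and $b\ge b_0$ be powers of two with $\ell b=2^j\le n/2$. Let $Q=ba+[0,b)^d$, where $a\in\{0,\dots,\ell-1\}^d$. Then there are $P\ge\max(16,cb^d)$ unit vectors $g_1,\dots,g_P$, with spectrum in $Q$ and mutual distances at least 1, such that:*

*(a) if $\alpha<r/d$, then $\sigma_s^{\rm tree}(g_p)\le C\big((\ell^d+\log N)/(s+1)\big)^\alpha$ for all $s\ge0$;*

*(b) if $d=2$, then $\|g_p\|_{TV}\le C\ell$.*

*Proof.* Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^d$. For a point $y$ of the torus, define
$$\hat g(\omega)=c_b\,b^{-d/2}\chi(\omega/b-a)\,e^{-2\pi i\langle\omega,y\rangle},$$
where $c_b$ makes $\|g\|=1$. By convergence of Riemann sums, $c_b\asymp1$ for $b\ge b_0$. Poisson summation gives, for every $K$,
$$|g(u)|\le C_K(b^d/N)^{1/2}\big(1+b\operatorname{dist}(u/n,y)\big)^{-K}.\tag{4}$$
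Differentiating the Poisson sum shows that differences between adjacent pixels obey (4) with an extra factor $C2^j/n$. For $d=2$, summing over pixels gives $\|g\|_{TV}\lesssim(2^j/n)(b/n)(n/b)^2=\ell$. This is (b).

Poisson summation applied to $|\chi|^2$ bounds the inner product of the packets centered at $y$ and $y'$ by $C(1+b\operatorname{dist}(y,y'))^{-1}$. Choose the centers on a grid whose spacing is a large constant times $1/b$. The inner products then have modulus at most $1/2$, so the distances are at least 1.

For (a), take $\rho\ge1$ and an integer $\Delta\ge0$. Let $S$ contain the root and every node of level $i\le j+\Delta$ whose cube is within distance $\rho/b+C_w2^{-i}$ of $y$. This set is closed under taking parents, and
$$|S|\lesssim\log N+(\rho\ell2^\Delta)^d .$$

The omitted wavelets of level at most $j+\Delta$ are supported at distance more than $\rho/b$ from $y$. By Bessel's inequality and (4), their coefficients have total energy at most $C_K\rho^{d-2K}$.

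At a level $i>j+\Delta$, the frequencies in $Q$ are distinct modulo $2^i$. Parseval's identity therefore gives, for $\beta=(i,e)$,
$$\sum_{v\in\beta}|\langle g,\psi_v\rangle|^2=2^{id}\sum_\omega|\hat g(\omega)|^2p_\beta(\omega)\lesssim2^{-2r(i-j)} .$$
The inequality holds because every factor $|H|^2/2$ in (1) is at most 1, and one of them is $|H_1(\omega_c/2^{i+1})|^2/2$ with $0\le\omega_c<2^j$. Hence the coefficients outside $S$ have norm at most $C_K\rho^{d/2-K}+C2^{-r\Delta}$.

Put $R=(s+1)/(\ell^d+\log N)$. If $R$ is at most a constant, (a) follows from $\|g\|=1$. Otherwise take
$$\Delta=\lceil(\alpha/r)\log_2R\rceil,\qquad \rho=cR^{1/d-\alpha/r}.$$
For small $c$ and large $R$ we have $\rho\ge1$ and $|S|\le s$. Since $1/d>\alpha/r$, a large fixed $K$ makes the error $O(R^{-\alpha})$. ∎

## Appendix B: Proof of Theorem 2, Lower Bounds

It suffices to treat the smaller, forest-compressible class. Let $\ell$ be the largest power of two with $\ell^d\le c_1k$, where $c_1$ is a small constant.

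For every $j$ with $\ell b_0\le2^j\le n/2$, tile $[0,2^j)^d\setminus[0,2^{j-1})^d$ by boxes of side $b=2^j/\ell$. All these boxes are disjoint. There are $\asymp k$ of them for each of $\asymp L$ values of $j$. If $P_Q$ is the number of packets that Lemma 1 gives for $Q$, then
$$\#\{Q\}\gtrsim kL,\qquad \sum_Q\log P_Q\gtrsim kL^2 .\tag{5}$$

Fix a scheme as in Definition 3, a box $Q$, and a set $G$ of $\Gamma$ channels.

**Step 1: the test signals.** Put $\eta=2^{-\alpha}/9$ and $\nu_0=N^{-\alpha}/16$. Call $x$ *admissible* if
$$x=\sum_{i=0}^{D-1}\eta^ig_{p_i}+e$$
for some $D\ge1$, where $e$ has spectrum in $Q$ and $\|e\|\le\nu_0$.

A union of rooted subtrees is a rooted subtree. Allot $\lfloor s/2^{i+1}\rfloor$ nodes to the $i$-th term. Lemma 1(a) gives
$$\sigma_s^{\rm tree}(x)\le C\Big(\frac{\ell^d+\log N}{s+1}\Big)^{\alpha}+\nu_0 .$$
Moreover, $\sigma_s^{\rm tree}(x)=0$ for $s\ge N$. So $8k^{-\alpha}x$ is tree-compressible when $c_1$ is small and $k\ge C\log N$.

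Place $8k^{-\alpha}x/\sqrt\Gamma$ in each channel of $G$, and zero in the other channels. This data is $\Gamma$-balanced and forest-compressible. Its samples are determined by the values of $\hat x$ on the set
$$\Omega=Q\cap\bigcup_{t\in G}\Omega_t .$$
Averaging the output over $G$ and rescaling gives an estimate within $1/8$ of $x$ with probability at least $2/3$. Since $\|x-g_{p_0}\|\le1/4$, the packet nearest to such an estimate is $g_{p_0}$.

**Step 2: the cost of locating a packet.** Draw $p_0,\dots,p_{D-1}$ independently and uniformly. Let $w$ have independent standard complex Gaussian Fourier coefficients on $Q$, and zero coefficients elsewhere. Fix $\nu>0$ with $\Pr(\nu\|w\|\le\nu_0)\ge5/6$, and put
$$x=\sum_{i<D}\eta^ig_{p_i}+\nu\eta^Dw .$$

For each $i<D$, the signal
$$x^{(i)}=\eta^{-i}\Big(x-\sum_{i'<i}\eta^{i'}g_{p_{i'}}\Big)$$
is independent of the scheme's random seed, and is admissible with probability at least $5/6$. Its samples can be computed from $\hat x|_\Omega$ and $p_0,\dots,p_{i-1}$. By Step 1, these data and the seed identify $p_i$ with probability at least $5/9$.

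Fano's inequality and the chain rule now give
$$I(p_0,\dots,p_{D-1};\ \hat x|_\Omega\mid\text{seed})\ge D\big(\tfrac12\log P_Q-\log2\big)\ge\tfrac D4\log P_Q .$$
Each observed value is a signal of modulus at most 2 plus independent Gaussian noise of variance $\nu^2\eta^{2D}$. The same information is therefore at most $\mathbb E|\Omega|\cdot\log(1+4\nu^{-2}\eta^{-2D})$. Divide by $D$ and let $D\to\infty$, noting that $\nu$ does not depend on $D$. We obtain
$$\mathbb E\Big|Q\cap\bigcup_{t\in G}\Omega_t\Big|\ge\frac{\log P_Q}{8\log(1/\eta)} .\tag{6}$$

For a common mask, summing (6) over $Q$ and using (5) gives $m_{\rm com}(k)\gtrsim TkL^2$. For general masks, sum also over $\lfloor T/\Gamma\rfloor$ disjoint sets $G$. This gives $m(k)\gtrsim TkL^2/\Gamma$.

**Step 3: the cost of the amplitudes.** Place $\pm8k^{-\alpha}g_1/\sqrt\Gamma$ in the channels of $G$, with independent uniform signs. Guess each sign from $\operatorname{Re}\langle\tilde x_t,g_1\rangle$. If the scheme succeeds, at most $\Gamma/64$ guesses are wrong.

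Suppose at least $\Gamma/2$ channels of $G$ have no sample in $Q$. Their signs are independent of the output, so at least $\Gamma/4$ guesses are wrong with conditional probability at least $1/2$. This situation therefore has probability at most $2/3$. Hence
$$\mathbb E\sum_{t\in G}|Q\cap\Omega_t|\ge\Gamma/6 .$$
Summing over $Q$ and the disjoint sets $G$ gives $m(k)\gtrsim TkL$. ∎

## Appendix C: Proof of Theorem 2, Upper Bounds

We treat the larger, joint-compressible class. The proof works for all $\alpha>0$ and $1\le k\le N/C$.

Consider one round and condition on the earlier ones. Assume that
$$\|Z\|\le\tau:=4\cdot2^\alpha s^{-\alpha},$$
which holds in the first round. Note that $\tau^2\asymp s\lambda^2=s^{-2\alpha}$. We show that, with probability at least $1-3\varepsilon$, the round adds at most $9s$ rows and ends with $\|Z\|\le4s^{-\alpha}$.

**Lemma 2.** *Let the random variables $\zeta_v$ satisfy $\Pr(\zeta_v>y)\le e^{-y}$ for $y\ge0$. They need not be independent. Then*
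$$\mathbb E\max_{|U|\le5s}\sum_{v\in U}\frac{1+\zeta_v/\Gamma}{\mu_v}\lesssim s .$$

*Proof.* The subbands with $N_\beta\le s$ contribute at most $2\sum(N_\beta s)^{1/2}\lesssim s$. In any other subband, a term is at most $2+(\zeta_v-2\log(N_\beta/s))_+$. These positive parts have total expectation at most $\sum_{N_\beta>s}s^2/N_\beta\lesssim s$. ∎

Write (3) as $u_{t,v}=\sum_l\phi_l$, and let $\xi_{t,v}=u_{t,v}-\mathbb Eu_{t,v}$. Put
$$A_v=Bs\mu_v,\qquad V_t=\frac1M\sum_l\frac{|\hat z_t(\omega_{t,l})|^2}{q(\omega_{t,l})}.$$
By (2), $p_\beta/(Mq)\le1/A_v$ for $v\in\beta$. Therefore
$$\sum_l|\phi_l|^2\le\frac{V_t}{A_v},\qquad \mathbb EV_t\le\|z_t\|^2,\qquad \mathbb E|\xi_{t,v}|^2\le\frac{\|z_t\|^2}{A_v}.\tag{7}$$

**Lemma 3.** *With probability at least $1-2\varepsilon$, one can discard at most $\lfloor\Gamma/4\rfloor$ channels so that the norms $e_v$ of the rows $\xi_v$ on the remaining channels satisfy*
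$$\max_{|U|\le5s}\sum_{v\in U}e_v^2\le s\lambda^2.\tag{8}$$

*Proof.* The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. So every centered real variable $Y$ of finite variance satisfies $\mathbb E\exp(Y-Y^2/2-\mathbb EY^2/2)\le1$.

Apply this to the independent variables $\operatorname{Re}(\bar a(\phi_l-\mathbb E\phi_l))$, where $a\in\mathbb C$. With $D_t=V_t+\frac32\|z_t\|^2$, the bounds (7) give
$$\mathbb E\exp\big(\operatorname{Re}(\bar a\,\xi_{t,v})-|a|^2D_t/A_v\big)\le1 .$$

Put $\gamma=3\tau^2/(\varepsilon\Gamma)$. Integrate over $a$, with independent $N(0,A_v/(2\gamma))$ real and imaginary parts. The result is
$$\mathbb E\Big[\frac1{1+D_t/\gamma}\exp\frac{A_v|\xi_{t,v}|^2}{4(\gamma+D_t)}\Big]\le1 .$$
The channels are independent and $1+y\le e^y$. Hence $\mathbb Ee^{\zeta_v}\le1$, where
$$\zeta_v=\sum_t\Big(\frac{A_v|\xi_{t,v}|^2}{4(\gamma+D_t)}-\frac{D_t}\gamma\Big).$$

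By Markov's inequality, $\sum_tD_t\le\Gamma\gamma$ with probability at least $1-\varepsilon$. On this event, discard the channels with $D_t>4\gamma$. There are fewer than $\Gamma/4$ of them. For every $v$ we then have
$$e_v^2\le\frac{20\gamma}{A_v}(\Gamma+\zeta_v)=\frac{60\tau^2}{\varepsilon Bs}\cdot\frac{1+\zeta_v/\Gamma}{\mu_v}.$$
Since $B\ge C/\varepsilon^2$, Lemma 2 and Markov's inequality give (8), with a further failure probability of at most $\varepsilon$.

For a common mask we have $\Gamma=1$, and no channel is discarded. Now $\xi_v$ is a sum of independent centered vectors in $\mathbb C^T$. The left side of (8) is a squared norm of $\xi$. By symmetrization, its expectation is at most four times that of the corresponding Rademacher sums.

We use the Hilbert space form of Hoeffding's inequality [17]: for fixed vectors $f_l$ and independent uniform signs,
$$\Pr\Big(\Big\|\sum_l\pm f_l\Big\|>y\Big)\le2\exp\Big(-\frac{y^2}{2\sum_l\|f_l\|^2}\Big).\tag{9}$$
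Condition on the frequencies. By (7) and (9), the squared norm of the Rademacher sum for row $v$ is at most $2A_v^{-1}(1+\zeta_v)\sum_tV_t$, with $\zeta_v$ as in Lemma 2. So the left side of (8) has expectation $O(\tau^2/B)$, and Markov's inequality completes the proof. ∎

**Selection.** Assume (8). For $v\notin F$, the residual row equals $\theta_v$. By balance, any $\Gamma/2$ or fewer entries of $\theta_v$ hold at most half of its energy. Therefore
$$\|\theta_v\|/\sqrt2-e_v\ \le\ \operatorname{score}(v)\ \le\ \|\theta_v\|+e_v .$$

At most $5s$ rows have $\|\theta_v\|>\lambda/2$, because $\sigma_s(X)^2\le s\lambda^2$. By (8), at most $4s$ rows have $e_v>\lambda/2$. So at most $9s$ rows are added, and $|F|\le18s$ by induction.

Every row still outside $F$ has $\|\theta_v\|^2\le4(\lambda^2+e_v^2)$. Use this bound for the $s$ largest rows and compressibility for the others. We get $\|\theta_{F^c}\|^2\le9s\lambda^2$.

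**Estimation.** The second batch is independent of $F$. By (7), the new squared error on $F$ has expectation at most
$$\frac{\tau^2}{Bs}\sum_{v\in F}\frac1{\mu_v}\lesssim\frac{\tau^2(|F|+s)}{Bs}.\tag{10}$$
It is therefore at most $s\lambda^2$ with probability at least $1-\varepsilon$. The round then ends with $\|Z\|\le4s^{-\alpha}$, which is the hypothesis of the next round.

The failure probabilities sum to less than $1/4$. The final error is at most $k^{-\alpha}$. The number of samples per channel is
$$\lesssim\sum_{i\le I}(I-i+1)^4\,2^i\Lambda_{2^i}\lesssim k(L+L^2/\Gamma).\qquad∎$$

## Appendix D: Proof of Theorem 3

**Lower bound.** Fix a box $Q$ from Appendix B. Both $0$ and $8k^{-\alpha}g_1$ are tree-compressible, and no output is correct for both. With the same seed, the two runs coincide unless the run on $0$ samples $Q$. Each run succeeds with probability at least $2/3$, so the run on $0$ samples $Q$ with probability at least $1/3$. Summing over $Q$ and using (5) gives $m_{\rm ad}(k)\gtrsim kL$.

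For the upper bound we first show that the subbands have nearly disjoint spectra.

**Lemma 4.** *For every subband, $\kappa_\beta\le C$.*

*Proof.* Call $\sum\sqrt{pp'}$ the *affinity* of two distributions $p$ and $p'$. It is multiplicative for product distributions and does not decrease on passing to marginals. It suffices to show that, for $d=1$, the affinity between levels $j<j'$ decays geometrically in $j'-j$.

Read the binary digits of $\omega$ from the least significant one. By (1), the first $j'$ digits are uniform at level $j'$. At level $j$, digit $i>j$ has conditional probability $|H_0(\omega/2^{i+1})|^2/2$.

Since $H_0(1/2)=0$, there is a constant $c_0$ such that, after $c_0$ zeros, the next digit is 1 with probability at most $1/4$. Consider a block of $c_0+1$ digits strictly between positions $j$ and $j'$. Given any earlier digits, its law at level $j$ is a fixed distance from uniform. Its affinity with the uniform law is thus at most a constant $\rho<1$. Summing out disjoint blocks, last to first, bounds the total affinity by $\rho^{\lfloor(j'-j-1)/(c_0+1)\rfloor}$. ∎

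**Upper bound.** Consider a round of Algorithm 2 that starts with $\|z\|\le\tau$. Put
$$W_\beta=\sum_{\omega:\,p_\beta(\omega)>0}|\hat z(\omega)|^2\,\frac{p_\beta(\omega)}{q_\beta(\omega)} .$$
Since $p_\beta/q_\beta=\kappa_\beta\sqrt{p_\beta}/\sum_{\beta'}\sqrt{p_{\beta'}}$, Lemma 4 gives $\sum_\beta W_\beta\lesssim\tau^2$. Let $z_\beta$ be the projection of $z$ on subband $\beta$, and put
$$a_\beta=\frac{CL_s(W_\beta+\|z_\beta\|^2)}{s\lambda^2}.$$
There are $O(L_s)$ subbands with $N_\beta>s$, so the sum of $1+a_\beta$ over them is $O(L_s)$.

*Cost.* A batch of size $M$ has $\mathbb E|\xi_v|^2\le W_\beta/M$ for $v\in\beta$. Put $s'=\lfloor s/L_s\rfloor+1$. Symmetrization and (9), with the exponential tails truncated at $\log(eN/s')$ as in Lemma 2, give
$$\mathbb E\max_{U\subseteq\beta,\,|U|\le s'}\sum_{v\in U}|\xi_v|^2\lesssim\frac{s'\log(eN/s')\,W_\beta}{M}\lesssim\frac{s'L_sW_\beta}{M}.$$
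Call a batch *noisy* if more than $s/L_s$ indices in $\beta$ have $|\xi_v|>\lambda/2$. By Markov's inequality, a batch of stage $h$ is noisy with probability at most $a_\beta2^{-h}$.

Suppose at most one of the three batches is noisy. Then each listed index either has $|\theta_v|>\lambda/2$, or has error above $\lambda/2$ in one of two batches that are not noisy. So the list has at most
$$4\|z_\beta\|^2/\lambda^2+2s/L_s\le(a_\beta+2)\,s/L_s$$
elements. Hence a stage with $2^h\ge a_\beta$ fails to stop with probability at most $3a_\beta^24^{-h}$. The stopping stage $h_\beta$ therefore satisfies $\mathbb E2^{h_\beta}\lesssim1+a_\beta$.

With probability at least $1-\varepsilon$ we have $\sum_\beta2^{h_\beta}\le CL_s/\varepsilon$. We abort before this budget is exceeded. The selection then uses $O(BsL_s/\varepsilon)$ samples and adds $O(s/\varepsilon)$ indices. Summing over the earlier rounds also gives $|F|\lesssim s/\varepsilon$.

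*Accuracy.* An index with $|\theta_v|>2\lambda$ is missed only if some batch has $|\xi_v|\ge|\theta_v|/2$. By Chebyshev's inequality, summed over all stages, this has probability at most $24W_\beta/(Bs|\theta_v|^2)$. Among the $s$ largest coefficients, the expected energy missed in this way is $O(\tau^2/B)$. It is at most $s\lambda^2$ with probability at least $1-\varepsilon$.

The other coefficients among the $s$ largest contribute at most $4s\lambda^2$, and the tail contributes at most $s\lambda^2$. Thus $\|\theta_{F^c}\|^2\le6s\lambda^2$. By (10) and $B\ge C/\varepsilon^2$, the squared error on $F$ after estimation is at most $s\lambda^2$ with probability at least $1-\varepsilon$. That step uses $O(BsL_s)$ samples.

The induction of Appendix C now applies. The total number of samples is
$$\lesssim\sum_{i\le I}(I-i+1)^6\,2^iL_{2^i}\lesssim kL.\qquad∎$$

## Appendix E: Proof of Theorem 4

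In each case we obtain error $O(k^{-\alpha})$ on tree-compressible images for some $\alpha<r/d$. Theorem 2, applied with a constant multiple of $k$, then gives the claim. Part 1 is immediate.

For parts 2 and 3, choose $1/2<\alpha<r/d$. Let $S_i$ be a best rooted subtree with at most $2^ik$ nodes, and put $U_i=S_{i+1}\setminus(S_0\cup\dots\cup S_i)$. Then $|U_i|\le2^{i+1}k$ and $\|\theta_{U_i}\|\le(2^ik)^{-\alpha}$. Hence
$$k^{-1/2}\|\theta_{S_0^c}\|_1\le\sum_{i\ge0}2^{(i+1)/2}(2^ik)^{-\alpha}\lesssim k^{-\alpha}.\tag{11}$$
This proves part 2.

For part 3, list $S_{i+1}$ in depth-first preorder and cut the list into at most $2^{i+1}$ runs of at most $k$ nodes. A run, together with the ancestors of its first node, is a rooted subtree with at most $k+J\le2k$ nodes.

Let $x_0$ be the part of $x$ on $S_0$. Apply the upper RIP bound to the part of $U_i$ in each run, and then the Cauchy–Schwarz inequality. This bounds $\|\Phi(x-x_0)\|$ by $\sqrt2$ times the sum in (11).

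Let $\tilde x$ minimize $\|\Phi(x-\tilde x)\|$ subject to $\sigma_k^{\rm tree}(\tilde x)=0$. The lower RIP bound gives
$$\|\tilde x-x_0\|\le\frac{2\|\Phi(x-x_0)\|}{\sqrt{1-\delta}}\lesssim k^{-\alpha}.$$
Since $\|x-x_0\|\le k^{-\alpha}$, part 3 follows. ∎

## Appendix F: Proof of Theorem 5

We use a theorem of Cohen, DeVore, Petrushev and Xu [18], in the discrete form given in [19]: the $s$-th largest Haar coefficient of a mean-zero $n\times n$ image has modulus at most $C\|x\|_{TV}/s$.

One sample gives the mean. After it is subtracted, a constant multiple of the image is compressible in the Haar basis with $\alpha=1/2$. The upper bounds of Appendices C and D hold for every $\alpha>0$, so they give both upper bounds.

For the lower bounds, take $\alpha=1/2$ in Appendix B, and replace $\nu_0$ by $cN^{-1/2}$. Every vector satisfies $\|e\|_{TV}\le4\sqrt N\|e\|$. By Lemma 1(b), every admissible $x$ then has $\|x\|_{TV}\lesssim\ell\le\sqrt{c_1k}$. For small $c_1$, the image $8k^{-1/2}x$ has total variation at most 1. The proof of (6) and the lower bound of Appendix D apply unchanged, and (5) completes the proof. ∎
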